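# ON THE VALUE OF OLD INFORMATION IN FINITE EXTENDED DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-person, zero-sum, finite extended game is considered in which the protagonist uses a behavior strategy, knows the stage number, and recalls only his last $k$ choices and measurements. The antagonist knows the entire past. The game is mixing: whatever is chosen and measured, each of the $n$ hidden conditions comes next with probability at least $\delta$.

Against nature alone, the loss per stage caused by such forgetting is exponentially small in $k$. It is shown that against an antagonist the loss can be polynomial, and that its worst-case exponent is exactly $3/2$.

A strategy is constructed which loses at most $C(\delta)(n\log k/k)^{3/2}$ per stage in every such game. For each $k$, a game with fixed $n$ and $\delta$ is given in which the long-run loss is at least $ck^{-3/2}$. For each $\alpha>0$, a single game is given in which the long-run loss is at least $c_\alpha k^{-3/2-\alpha}$ for every $k$.

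## CHAPTER 1. INTRODUCTION

### 1.1 General Problem

Utgoff and Kashyap [1] seek simple behavior strategies by letting the protagonist forget. They suggest in their section 4.2 that the oldest observations should be the cheapest to discard. In their doctor-devil game they try seven schemes, each of which drops the doctor's oldest treatments and diagnoses, and they compare the results numerically.

We ask for the law behind such a search. If the protagonist keeps his last $k$ choices and measurements, how fast does his loss against a fully informed antagonist fall as $k$ grows?

We assume that the process itself forgets its past quickly. Any slow decay of the loss is then due to the presence of an opponent.

### 1.2 Earlier Work

With nature as the only other party, exponential stability of the filter makes a finite window exponentially close to optimal. See Kara and Yüksel [3], and Golowich, Moitra and Rohatgi [4]. Appendix A, Note 1 gives the standard argument under our assumptions.

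Liu and Zhang [5], Sang and Maheshwari [6], and Jordan and Kamgarpour [7] carry this method to several players. They work with beliefs which can be computed from the observations and which forget their initial values. In our games the protagonist's belief depends upon the antagonist's unobserved strategy, so the method does not apply.

Our games are the one-sided partially observable stochastic games treated by Horák et al. [8]. The routine way to limit recall in them is to restart an optimal strategy every $k$ stages, which loses $O(1/k)$ per stage under mixing. Lehrer and Solan [9] study bounded recall in the related setting of approachability. For our class we have found in the literature neither a bound better than $1/k$ nor a polynomial lower bound.

### 1.3 Organization of the Argument

(1) In Chapter 2 we will define the games and the loss.

(2) In Chapter 3 we will construct a strategy in which the protagonist's own recent choices stand in for what he has forgotten.

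(3) In Chapter 4 we will construct games in which no strategy does substantially better.

The two longer proofs are given in Appendix B.

### 1.4 Contributions

For mixing games with a fully informed antagonist, the contributions are:

(i) an upper bound of order $(\log k/k)^{3/2}$ on the loss per stage (Theorem 1);

(ii) a lower bound of order $k^{-3/2}$, in games of fixed size which depend upon $k$ (Theorem 2); and

(iii) single games whose long-run loss decays with exponent arbitrarily close to $3/2$ (Theorem 3).

## CHAPTER 2. FORMAL PROBLEM STATEMENT

### 2.1 The Games

Let $S,A,B,D$ be finite sets, with $|S|=n$. The first condition $s_1\in S$ has law $p_1$. At each stage $t=1,\dots,N$:

(i) the protagonist and the antagonist simultaneously choose $a_t\in A$ and $b_t\in B$;

(ii) the protagonist is credited $g(s_t,a_t,b_t)\in[0,1]$; and

(iii) nature draws a measurement $d_t\in D$ and a condition $s_{t+1}$ under $P(d,s'\mid s_t,a_t,b_t)$.

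The antagonist knows $s_t$ and everything that occurred before stage $t$. The protagonist can gather only the pairs $(a_u,d_u)$, $u<t$. We denote this record by $\mathcal F_t$.

**Definition 1:** Let $0<\delta\le 1/2$, and let $\Delta$ be the set of laws on $S$ giving each condition probability at least $\delta$. The game is *$\delta$-mixing* if $p_1\in\Delta$ and

$$P(d,s'\mid s,a,b)\ge\delta\,P(d\mid s,a,b)\quad\text{for all }s,a,b,d,s'.$$

Both players may influence both the conditions and the measurements.

### 2.2 The Loss From Forgetting

As in [1], the *quality* of a strategy is the least expected total payoff it yields against any antagonist strategy.

**Definition 2:** Under the *window scheme* $R_k$, the protagonist knows at stage $t$ the number $t$ and the pairs $(a_u,d_u)$ with $t-k\le u<t$.

**Definition 3:** Let $v(N)$ and $v(N,k)$ be the greatest qualities of behavior strategies on the complete record and on $R_k$, respectively. The *loss* and the *long-run loss* are

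$$\ell(N,k)=\frac{v(N)-v(N,k)}{N},\qquad \ell(k)=\liminf_{N\to\infty}\ell(N,k).$$

Logarithms are natural, $|\cdot|$ is the maximum norm, and KL is relative entropy. We will use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

## CHAPTER 3. A BEHAVIOR STRATEGY ON THE WINDOW SCHEME

### 3.0 Introduction

We will describe a strategy by what it guarantees from each condition. This device goes back to Blackwell's vector payoffs [10], and is used for the present games in [8]. We will then mix finitely many strategies by Bayes' rule. The entropy estimate for the mixture is the familiar one from universal prediction; compare Sharan et al. [11]. The new step is to show that, under mixing, the guarantees of the mixed strategies cannot stay apart unless the antagonist pays for it or the protagonist's choices tell the strategies apart.

### 3.1 Promises

**Definition 4:** A *promise* at stage $t$ is a nonnegative vector $w\in\mathbb R^S$ such that some complete-recall strategy for stages $t,\dots,N$ guarantees at least $w(s)$ from each condition $s_t=s$.

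The set $K_t$ of promises is compact and convex, since by Kuhn's theorem [2] mixed and behavior strategies are equivalent under perfect recall. We put $K_{N+1}=\{0\}$ and $V_t(p)=\max_{w\in K_t}p\cdot w$. Thus $v(N)=V_1(p_1)$.

**Definition 5:** A promise $w\in K_t$ is *efficient* if $p\cdot w=V_t(p)$ for some $p\in\Delta$. The set of efficient promises is $K_t^*$.

**Property 1:** For each $w\in K_t$ there is a $w'\in K_t^*$ with $p\cdot w'\ge p\cdot w$ for all $p\in\Delta$.

**Proof:** The function $p\cdot(w'-w)$ has a saddle point on $K_t\times\Delta$, with $w'$ maximizing. Its value is nonnegative, and the maximizing $w'$ is efficient. ∎

**Property 2:** For each $w\in K_t$, $t\le N$, there are a law $\pi$ on $A$ and promises $w^{a,d}\in K_{t+1}^*$ such that, for all $s$ and $b$,

$$w(s)\le\sum_a\pi(a)\Big[g(s,a,b)+\sum_{d,s'}P(d,s'\mid s,a,b)\,w^{a,d}(s')\Big].\tag{3.1}$$

**Proof:** Take a strategy guaranteeing $w$. Let $\pi$ be its first move and $w^{a,d}$ the exact guarantees of its continuations. The antagonist may choose $b$ and then reply optimally, knowing $(a,d,s')$, so (3.1) holds. The law of $s'$ given $(s,a,b,d)$ is in $\Delta$. By Property 1 we may therefore replace each $w^{a,d}$ by an efficient promise. ∎

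**Property 3:** Put $H=2\delta^{-2}$. For each $t\le N$, one interval of length $H$ contains all the numbers $w(s)$ and $g(s,a,b)+w'(s')$, with $w\in K_t^*$ and $w'\in K_{t+1}^*$.

**Proof:** Let $m_t$ and $M_t$ be the minimum and maximum of $V_t$ over all laws on $S$. By the minimax theorem the constant vector $m_{t+1}$ is a promise at stage $t+1$. Hence $m_t\ge m_{t+1}$.

Every $p\in\Delta$ is a mixture giving weight $\delta$ to a minimizer of $V_{t+1}$. By (3.1) and convexity,

$$M_t\le 1+\delta m_{t+1}+(1-\delta)M_{t+1}.$$

Backward induction gives $M_t-m_t\le1/\delta$. It follows that $-1/\delta\le M_t-M_{t+1}\le1$.

If $p\cdot w=V_t(p)$ with $p\in\Delta$, then $0\le\delta(M_t-w(s))\le M_t-p\cdot w\le1/\delta$. All the numbers in question thus lie in $[M_{t+1}-\delta^{-1}-\delta^{-2},\,M_{t+1}+1]$. ∎

**Property 4:** If $w,w'\in K_t^*$ and $p\in\Delta$, then

$$\big(p\cdot(w-w')\big)^2\le(1-\delta)\sum_sp(s)\big(w(s)-w'(s)\big)^2.$$

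**Proof:** By symmetry assume $p\cdot(w-w')\ge0$. Since $w'$ is efficient, some coordinate of $w-w'$ is nonpositive. Drop this coordinate, whose probability is at least $\delta$, and apply the Cauchy–Schwarz inequality to the rest. ∎

### 3.2 The Fading Strategy

Fix one choice of $\pi$ and $(w^{a,d})$ in Property 2 for each efficient promise at each stage. Put

$$L=\lceil k/2\rceil,\qquad \theta=L^{-1}\log\big(L(HL+1)^n\big).$$

Divide the stages into blocks of length $L$, the last of which may be shorter.

For a block beginning at stage $T$, fix a set $Z\subset K_T^*$ which comes within $1/L$ of every member of $K_T^*$. By Property 3 we may take $|Z|\le(HL+1)^n$. Number the stages of the block from $0$. Starting from $w_0^z=z\in Z$, Property 2 and the record of the block determine successive promises $w_j^z$ and laws $\pi_j^z$.

The protagonist enters the block with an *inherited promise* $z^*\in Z$. For the first block, $z^*$ is within $1/L$ of a maximizer of $p_1\cdot w$. He plays as follows.

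(i) At stage $j$ he forms the probability weights

$$\mu_j(z)\ \propto\ \exp\{\theta(L-j)\mathbf 1[z=z^*]\}\prod_{i<j}\pi_i^z(a_i),\tag{3.2}$$

and chooses $a_j$ under $\pi_j=\sum_z\mu_j(z)\pi_j^z$.

(ii) At the end of the block he applies Property 1 to $\sum_z\mu_L(z)w_L^z$. He rounds the result to the next block's set $Z$, and this is the next inherited promise.

Note that $\mu_L$ does not depend upon $z^*$. The next inherited promise is therefore a function of the record of one block alone. Every choice depends upon at most $2L-1\le k$ past pairs, so this is a behavior strategy on $R_k$. On windows which cannot occur it is defined arbitrarily.

### 3.3 Effectiveness of the Strategy

**Theorem 1:** There is a constant $C(\delta)$ such that, in every $\delta$-mixing game with $n$ conditions,

$$\ell(N,k)\le C(\delta)\Big(\frac{n\log k}{k}\Big)^{3/2}\qquad\text{for all }N\ge1,\ k\ge2.$$

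The proof is given in Appendix B.1. The constant does not depend upon the numbers of alternatives or measurements. Recall of the protagonist's own choices is essential; see Appendix A, Note 2.

## CHAPTER 4. GAMES IN WHICH OLD INFORMATION IS VALUABLE

### 4.0 Introduction

We will let the antagonist bet on the protagonist's future choices. To avoid losing these bets, the protagonist must carry an old measurement in his mixing probabilities. He must carry it so faintly that his last $k$ choices do not reveal it.

### 4.1 Test Games

In a *test game* the measurements are independent and identically distributed. The antagonist's alternatives are finitely many real functions $b(a,d,a')$, called *tests*, one of which is zero.

A condition is a list $(\pm1,b,a,d)$. If the protagonist chooses $a'$ in this condition, he receives $\pm b(a,d,a')$. The first condition is uniform. After stage $t$, nature sets $s_{t+1}=(+1,b_t,a_t,d_t)$ with probability $1/2$, and otherwise draws $s_{t+1}$ uniformly. The game is thus $1/(2n)$-mixing. We will rescale payoffs into $[0,1]$ without further comment.

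A uniformly drawn condition pays zero on average, and the antagonist cannot affect the protagonist's record. The quality of any strategy is therefore

$$-\tfrac12\sum_{t<N}\mathbb E\,G_t,\qquad G_t=-\min_b\mathbb E\big[b(a_t,d_t,a_{t+1})\mid\mathcal F_t\big]\ge0.\tag{4.1}$$

Note also that conditioning on future measurements does not change the law of $a_t$ given $\mathcal F_t$.

### 4.2 A Game for Each Window

**Theorem 2:** There is an absolute constant $c>0$ such that, for each $k\ge1$, some $1/216$-mixing game with $108$ conditions has $\ell(k)\ge ck^{-3/2}$.

**Proof:** Let $A=\{\pm1\}$ and $D=\{0,\pm1\}$. Each nonzero measurement has probability $1/(4k)$. Put $\eta=1/(4\sqrt k)$. The nine tests are

$$0,\qquad \eta\pm a,\qquad \pm\mathbf 1[d=0](a'-a),\qquad \pm\mathbf 1[d=1](a'-\eta),\qquad \pm\mathbf 1[d=-1](a'+\eta).$$

Write $r_t=\mathbb E[a_t\mid\mathcal F_t]$. With complete recall the protagonist makes every $G_t$ zero by taking $r_t$ to be $\eta$ times the last nonzero measurement, or $0$ if there has been none.

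Now fix a strategy on $R_k$. Let $r_t^\circ$ be $r_t$ if $d_t=0$, and $\eta d_t$ otherwise. Define the *defect*

$$e_t=(|r_t|-\eta)^++\big|\mathbb E[r_{t+1}\mid\mathcal F_t,d_t]-r_t^\circ\big|.$$

Then $\mathbb E[e_t\mid\mathcal F_t]\le4G_t$.

Let $\mathcal E_t$ be the event that $d_t\ne0$ and the next $k$ measurements are $0$. Its probability is at least $1/(4k)$. Condition on $\mathcal E_t$, and put $\mathcal D=\mathbb E\sum_{u=t}^{t+k+1}e_u$. Let $\psi$ be $r_{t+k+1}$ clipped to $[-\eta,\eta]$. Telescoping gives

$$\mathbb E[d_t\psi]\ge\eta-\mathcal D.$$

On the other hand, $\psi$ is a function of $a_{t+1},\dots,a_{t+k}$. Compare the law of $(d_t,a_{t+1},\dots,a_{t+k})$ with the uniform law, under which $d_t\psi$ has mean zero. The relative entropy is at most

$$\sum_{u=t+1}^{t+k}\mathbb E\,r_u^2\le k\eta^2+2\mathcal D=\tfrac1{16}+2\mathcal D.$$

If $\mathcal D\le\eta/8$, this is at most $1/8$. Pinsker's inequality then gives $\mathbb E[d_t\psi]\le\eta/2$, a contradiction. Hence $\mathcal D>\eta/8$.

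Each stage lies in at most two of the intervals $[t,t+k+1]$ for which $\mathcal E_t$ occurs. The long-run average defect is therefore at least $\eta/(64k)$, and (4.1) completes the proof. ∎

### 4.3 One Game for All Windows

The game above is tuned to $k$. We will now make a single game carry old measurements at every scale. The protagonist will be required to keep a stack of signs, whose deep entries are faint and seldom rewritten. Coding a stack by contractions is a standard device [12], as is comparing counts by coin tosses [13]. We will give the code a second coordinate, which keeps the protagonist from replacing a deep entry by a lottery over shallow ones.

#### 4.3.1 Measurements and Operations

Fix $\gamma\in(0,1)$, and positive numbers $q$ and $\lambda$ with

$$q\le4^{-1/\gamma}/6,\qquad(2\lambda)^\gamma\le q^3.\tag{4.2}$$

There are four measurements: $\downarrow$ with probability $\lambda^2$, the *signs* $+1$ and $-1$ with probability $q$ each, and $*$ otherwise.

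The *run* $\omega_t$ is the word of measurements received before stage $t$ and after the last $*$, if any. It determines an *operation* $o_t$ as follows.

| Run | Operation | Scores of pop, push, save, restore |
|---|---|---|
| $\downarrow^i$, $i\ge1$ | pop | $1,\ 0,\ 0,\ 0$ |
| $\downarrow^i$ followed by $j$ signs; $i,j\ge1$; $\nu=j-i$ | push if $\nu\le0$; save if $\nu=1$; restore if $\nu\ge2$ | $-1,\ 0,\ 2\nu-1,\ 4\nu-4$ |
| any other | restore | $0,\ 0,\ 0,\ 1$ |

In every case the correct operation has the highest score, by a margin of at least $1$.

#### 4.3.2 Registers

Let $Q=[-2,2]^2$. For $\beta=\pm1$ define the injective affine map

$$T_\beta(u,v)=\big(\beta+\lambda u,\ \lambda(\beta u+v/3)\big).$$

It sends $Q$ into $Q$. Its Lipschitz constant is at most $2\lambda$, and that of its inverse is at most $6/\lambda$. For a word $c=c_1\cdots c_h$ of signs, put $T_c=T_{c_1}\circ\cdots\circ T_{c_h}$.

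An alternative $a_t=(\hat o_t,\xi_t)$ consists of an announced operation and a vertex of a fixed simplex in $\mathbb R^4$ whose interior contains $Q\times Q$. The mean

$$r_t=(x_t,y_t)=\mathbb E[\xi_t\mid\mathcal F_t]$$

determines the law of $\xi_t$. We call $x$ and $y$ the *registers*.

Let $Q(o)$ be $Q\times Q$ for pop and push, and the diagonal of $Q\times Q$ for save and restore. For each operation $o$ and each measurement $d$ which can lead to it, define a polytope $\Pi(o,d)$ of points $(x,y,x',y')\in Q^4$:

(i) for push, $x'=x$ and $y'=T_dy$;

(ii) for save, $x'=y'=y$;

(iii) for restore, $x'=y'=x$; and

(iv) for pop, $x'=x$, and $y=(u,v)$, $y'=(u',v')$ satisfy

$$|v-\lambda(\beta u'+v'/3)|\le2\lambda\big(1-\beta(u-\lambda u')\big)\quad\text{for both }\beta=\pm1.\tag{4.3}$$

Note that (4.3) holds whenever $y'\in Q$ and $y=T_{+1}y'$ or $y=T_{-1}y'$.

Write each polytope as a finite system of affine inequalities $f\ge0$. Besides zero, the tests are

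$$\mathbf 1[\hat o_t=o]\,f(\xi_t)\ \text{ for }Q(o),\qquad \mathbf 1[\hat o_{t+1}=o,\ d_t=d]\,f(\xi_t,\xi_{t+1})\ \text{ for }\Pi(o,d).$$

#### 4.3.3 Rewarding Correct Announcements

We add to the condition a finite *tally*, which neither player affects. At each $*$ the tally is cleared and given the multiplier $+1$. At each other measurement nature tosses a fair coin. The tally records:

(i) whether the run is empty, and the row of the table to which it belongs;

(ii) whether no head, one head, or more heads have fallen in the run; and

(iii) in the case of one head, the measurement at which it fell.

Suppose the announced operation has score $\alpha_0+\alpha_1\nu$ in the recorded row. The protagonist then receives the multiplier times: $\alpha_0$ if no head fell; $\alpha_1$ if exactly one fell, at a sign; $-\alpha_1$ if exactly one fell, at $\downarrow$; and $0$ otherwise.

The uniform draws of section 4.1 now replace the whole condition, including the multiplier $\pm1$. After such a draw the tally pays zero on average until it is cleared. From the first $*$ onward, its expected payment given $\mathcal F_t$ and $a_t$ is therefore

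$$\tfrac12\,4^{-|\omega_t|}\times(\text{score of }\hat o_t),\tag{4.4}$$

where $|\omega_t|$ is the length of the run. The game remains $1/(2n)$-mixing.

**Theorem 3:** For every $\alpha>0$ there are a finite mixing game and a constant $c>0$ such that $\ell(k)\ge ck^{-3/2-\alpha}$ for all $k\ge1$. The game above has this property when $\gamma$ is small enough.

The proof is given in Appendix B.2.

### 4.4 Summary and Conclusions

Theorems 1 and 3 give the following.

**Corollary:** In each mixing game, a window of length $O(\epsilon^{-2/3}\log(1/\epsilon))$ makes the loss at most $\epsilon$ for every $N$. For each $\alpha>0$ there is a mixing game in which long-run loss at most $\epsilon$ requires a window of length $\Omega(\epsilon^{-2/3+\alpha})$ as $\epsilon\to0$.

Utgoff and Kashyap measure complexity by the number of realizable information sets. In the game of Theorem 3, a strategy on $R_k$ has at least $4^k$ of them at each stage after the $k$th. The worst-case complexity per stage of a window scheme with loss $\epsilon$ is thus $\exp(\epsilon^{-2/3+o(1)})$. Against nature alone it is polynomial in $1/\epsilon$.

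Two matters are left open. Theorems 1 and 2 differ by a factor $(\log k)^{3/2}$. Also, our antagonist sees the measurements, whereas the devil of [1] does not; we have not determined the exponent for such an antagonist.

## LIST OF REFERENCES

1. Utgoff, V. A., and Kashyap, R. L., "On Behavior Strategy Solutions in Finite Extended Decision Processes," TR-EE 70-24, Purdue University, 1970.
2. Kuhn, H. W., "Extensive Games and the Problem of Information," Annals of Mathematics Studies, No. 28, 1953.
3. Kara, A. D., and Yüksel, S., "Near Optimality of Finite Memory Feedback Policies in Partially Observed Markov Decision Processes," J. Machine Learning Research, Vol. 23, 2022.
4. Golowich, N., Moitra, A., and Rohatgi, D., "Planning and Learning in Partially Observable Systems via Filter Stability," STOC, 2023.
5. Liu, X., and Zhang, K., "Partially Observable Multi-Agent Reinforcement Learning with Information Sharing," arXiv:2308.08705.
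6. Sang, L., and Maheshwari, C., "Nash Approximation Gap in Truncated Infinite-horizon Partially Observable Markov Games," arXiv:2604.05131.
7. Jordan, P., and Kamgarpour, M., "Independent Learning of Nash Equilibria in Partially Observable Markov Potential Games with Decoupled Dynamics," arXiv:2605.06377.
8. Horák, K., Bošanský, B., Kovařík, V., and Kiekintveld, C., "Solving Zero-Sum One-Sided Partially Observable Stochastic Games," Artificial Intelligence, Vol. 316, 2023.
9. Lehrer, E., and Solan, E., "Approachability with Bounded Memory," Games and Economic Behavior, Vol. 66, 2009.
10. Blackwell, D., "An Analog of the Minimax Theorem for Vector Payoffs," Pacific J. Math., Vol. 6, 1956.
11. Sharan, V., Kakade, S., Liang, P., and Valiant, G., "Prediction with a Short Memory," STOC, 2018.
12. Siegelmann, H. T., and Sontag, E. D., "On the Computational Power of Neural Nets," J. Computer and System Sciences, Vol. 50, 1995.
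13. Freivalds, R., "Probabilistic Two-Way Machines," MFCS, 1981.
14. Birkhoff, G., "Extensions of Jentzsch's Theorem," Trans. Amer. Math. Soc., Vol. 85, 1957.
15. Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," J. Research Nat. Bur. Standards, Vol. 49, 1952.

## APPENDIX A. NOTES

### 1. The Loss Against Nature Alone

Suppose $|B|=1$. Updating a belief consists of a diagonal reweighting, followed by a matrix with entries in $[\delta,1]$. By Birkhoff's theorem [14], such a matrix contracts Hilbert's projective metric by the factor $\rho=(1-\delta)/(1+\delta)$. The belief computed from the window, starting from the uniform law, is therefore within $O(\rho^k)$ of the true belief.

By Properties 1 and 3, the optimal value of each alternative is Lipschitz in the belief, uniformly in $t$ and $N$. Choosing the alternative which is best for the window belief thus loses $O(\rho^k)$ per stage.

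### 2. Recall of Own Choices

Take the game of Theorem 2 with $\eta=1$, and let the protagonist recall only his last $k$ measurements. On $\mathcal E_t$ the number $\psi$ is then a constant, so $\mathcal D\ge1$. His long-run loss is at least $c/k$. Theorem 1 therefore fails for such a scheme.

## APPENDIX B. PROOFS

### B.1 Proof of Theorem 1

Here $C$ denotes constants depending only upon $\delta$. Since $\theta\le Cn\log k/k$, it suffices to show $\ell(N,k)\le C\theta^{3/2}$. We may assume $\theta\le\delta/4$, because the loss is at most $1$. We may also assume $N>k$, because otherwise nothing is forgotten. Note that $\theta L\ge1$.

Fix an antagonist strategy and a block. Let $\mathbb E_j$ denote expectation given the past, $s_j$ and $b_j$. Put

$$Y^z(a)=g(s_j,a,b_j)+\sum_{d,s'}P(d,s'\mid s_j,a,b_j)\,(w_j^z)^{a,d}(s'),$$

$$\sigma^z=\sum_a\pi_j^z(a)Y^z(a)-w_j^z(s_j).$$

By Properties 2 and 3, $0\le\sigma^z\le H$. We denote:

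(i) by $X_j$ and $U_j$, the mean and variance of $w_j^z(s_j)$ when $z$ has law $\mu_j$;

(ii) by $\sigma_j$ and $I_j$, the $\mu_j$-means of $\sigma^z$ and $\mathrm{KL}(\pi_j^z\,\|\,\pi_j)$;

(iii) by $\mu_j^a(z)=\mu_j(z)\pi_j^z(a)/\pi_j(a)$, the Bayes update, and by $\mu_j^+$ its value at $a=a_j$; and

(iv) by $X_{j+1}^+$ and $U_{j+1}^+$, the mean and variance of $w_{j+1}^z(s_{j+1})$ under $\mu_j^+$.

**Step 1: The cost of fading.** Writing $g_j$ for the payoff at stage $j$, we have

$$\mathbb E_j[g_j+X_{j+1}^+]=X_j+\sigma_j.\tag{B.1}$$

By (3.2), the ratio $\mu_{j+1}/\mu_j^+$ lies in $[e^{-\theta},e^\theta]$ on the common support. Since a variance is the least mean square deviation from a constant, $U_{j+1}^+\le e^\theta U_{j+1}$. By the Cauchy–Schwarz inequality,

$$|X_{j+1}-X_{j+1}^+|\le(e^\theta-1)\sqrt{U_{j+1}^+}\le3\theta\sqrt{U_{j+1}}.\tag{B.2}$$

**Step 2: The variance inequality.** Let $\bar Y(a)$ be the mean of $Y^z(a)$ under $\mu_j^a$, and put $\bar y=\sum_a\pi_j(a)\bar Y(a)$. For $z$ in the support of $\mu_j$,

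$$w_j^z(s_j)-\bar y=\sum_a\pi_j^z(a)\big(Y^z(a)-\bar Y(a)\big)+\sum_a\big(\pi_j^z(a)-\pi_j(a)\big)\bar Y(a)-\sigma^z.$$

We bound the $\mu_j$-mean square of each of the three terms.

By Jensen's inequality, that of the first is at most $\sum_a\pi_j(a)\operatorname{Var}_{\mu_j^a}Y^z(a)$. Write each variance as half the mean square difference for two independent draws $z,z'$. The payoff $g$ cancels. Apply Jensen's inequality to the average over $d$, and Property 4 to the average over $s'$ given $d$. This gives the bound $(1-\delta)\mathbb E_jU_{j+1}^+$.

By Property 3 and Pinsker's inequality, the mean square of the second term is at most $H^2I_j/2$. That of the third is at most $H\sigma_j$.

Now use $(x+y)^2\le(1+\delta/2)x^2+(1+2/\delta)y^2$, together with $(1+\delta/2)(1-\delta)e^\theta\le1-\delta/8$. We obtain

$$U_j\le(1-\delta/8)\,\mathbb E_jU_{j+1}+C(I_j+\sigma_j).\tag{B.3}$$

**Step 3: The total information.** The Bayes update lowers the entropy of $\mu_j$ by $I_j$ on average.

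The passage from $\mu_j^+$ to $\mu_{j+1}$ lowers the log-odds of $z^*$ by $\theta$, and leaves the conditional law on $Z\setminus\{z^*\}$ unchanged. Binary entropy is $1$-Lipschitz in the log-odds. This passage therefore raises the entropy by at most

$$\theta+\big(\mu_j^+(z^*)-\mu_{j+1}(z^*)\big)\log|Z|.$$

Since $\mathbb E_j\mu_j^+(z^*)=\mu_j(z^*)$, the expectations of the bracketed differences sum to at most $1$. Hence, over the block,

$$\sum_j\mathbb EI_j\le2\log|Z|+\theta L\le3\theta L.\tag{B.4}$$

**Step 4: The loss within a block.** Put $W=\sum_j\mathbb E\sigma_j$. Summing (B.3), and using (B.4) and $U_j\le H^2$, gives

$$\sum_j\mathbb EU_{j+1}\le C(\theta L+W).$$

The expected sum of the errors (B.2) is therefore at most

$$C\theta\sqrt{L(\theta L+W)}\le CL\theta^{3/2}+W+CL\theta^2.$$

The term $W$ is canceled by the gains $\sigma_j$ in (B.1). Thus

$$\mathbb E\Big[\sum_jg_j+X_{\rm end}\Big]\ge\mathbb EX_0-CL\theta^{3/2}.\tag{B.5}$$

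**Step 5: Joining the blocks.** Given everything through the last measurement of a block, the next condition has a law in $\Delta$. Applying Property 1 therefore does not lower the expected promise. Rounding lowers it by at most $1/L$. Also $\mu_0(z^*)\ge1-1/L$, so starting the next mixture lowers it by at most $H/L$. These amounts are absorbed in $CL\theta^{3/2}$.

The first block has $\mathbb EX_0\ge v(N)-(H+1)/L$, and the last ends with promise $0$. Summing (B.5) over at most $2N/L$ blocks proves the theorem. ∎

### B.2 Proof of Theorem 3

Fix a strategy on $R_k$, and continue it beyond stage $N$ as any strategy on $R_k$. Put $\bar r_{t+1}=\mathbb E[r_{t+1}\mid\mathcal F_t,d_t]$. Define the bounded *defect*

$$e_t=\Pr(\hat o_t\ne o_t\mid\mathcal F_t)+\operatorname{dist}\big(r_t,Q(o_t)\big)+\operatorname{dist}\big((r_t,\bar r_{t+1}),\Pi(o_{t+1},d_t)\big).$$

**Lemma 1:** If the quality of the strategy is $v(N)-N\epsilon$, then

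$$\frac1N\sum_{t<N}\mathbb Ee_t\le C(\epsilon+1/N)^{1-\gamma},$$

where $C$ depends only upon the game.

**Proof:** With complete recall the protagonist can keep two infinite words of signs, initially equal, and perform the operations on them exactly. He announces $o_t$, and sets the register for a word $c$ to $\lim_hT_{c_1\cdots c_h}(0)$. This makes every $G_t$ zero and maximizes (4.4).

It follows that, for the given strategy, the averages over $t$ of $\mathbb EG_t$ and of $\mathbb E\big[4^{-|\omega_t|}\mathbf 1[\hat o_t\ne o_t]\big]$ are at most $C(\epsilon+1/N)$. The term $1/N$ accounts for the stages before the first $*$.

Since $\Pr(|\omega_t|\ge j)\le(3q)^j$, (4.2) gives $\mathbb E\,4^{|\omega_t|/\gamma}\le2$. By Hölder's inequality, the average probability of a wrong announcement is at most $C(\epsilon+1/N)^{1-\gamma}$.

Hoffman's theorem [15] bounds the distance to a nonempty polytope by a constant times the largest violation of its inequalities. Applying it to the tests for the correct operations gives

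$$\mathbb Ee_t\le C\big(\mathbb EG_t+\Pr(\hat o_t\ne o_t)+\Pr(\hat o_{t+1}\ne o_{t+1})\big).\qquad∎$$

**Lemma 2:** Let $y,y'$ satisfy (4.3). Let $c=\beta c'$ be any nonempty word of signs, and put $\zeta=T_c^{-1}y-T_{c'}^{-1}y'$. Then $|\zeta|\le2\zeta_2$, where $\zeta_2$ is the second coordinate.

**Proof:** Put $\kappa(c)=\sum_ic_i3^{1-i}$ and $\phi_c(u,v)=v-\kappa(c)u$. Note that $\beta\kappa(c)\ge1/2$. Denoting linear parts by a dot, direct calculation gives

$$\phi_c\circ\dot T_\beta=(\lambda/3)\,\phi_{c'}.$$

If $c$ has length $h$, it follows that $\phi_c(\dot T_c\zeta)=(\lambda/3)^h\zeta_2$.

Put $\rho=1-\beta(u-\lambda u')$. By (4.3), $\rho\ge0$ and

$$\dot T_c\zeta=y-T_\beta y'=(-\beta\rho,\ \vartheta)\quad\text{with }|\vartheta|\le2\lambda\rho.$$

Hence $\lambda^h|\zeta_1|=\rho$. Since $\lambda\le1/8$, we also have $(\lambda/3)^h\zeta_2=\vartheta+\beta\kappa(c)\rho\ge\rho/4$. Thus $\zeta_2\ge3^h|\zeta_1|/4\ge|\zeta_1|/2$. ∎

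We now choose the scale which corresponds to $k$. Let $c_0\le1/50$ be a small absolute constant, to be fixed below. Let $I$ be the least integer with $k(2\lambda)^{2I}\le c_0$, and put

$$m=\lceil\gamma I\rceil,\qquad J=I+m+1,\qquad\Lambda=(6/\lambda)^J.$$

An *episode* begins at $t_0$ if $\omega_{t_0}=\downarrow^J$ and the next $J+1$ measurements are signs. These cause $J$ pushes and then a save, at $t_1=t_0+J+1$. The episode ends at the next stage $t_2$ at which the run is $\downarrow^J$.

Condition on an episode beginning at a given $t_0$, and put $\mathcal D=\mathbb E\sum_{t=t_0}^{t_2}e_t$.

Give $y$ the empty word at $t_0$, and let the operations act on words exactly. Thus a push prefixes its sign to the word of $y$, a pop removes the first sign, and save and restore copy. From $t_1$ on, both registers have words, of length at most $J$. At $t_2$ the word of $y$ is empty again. The *core* of a register with word $c$ is the image of its value under $T_c^{-1}$.

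**Lemma 3:** If $\mathcal D\le1/\Lambda$, then with probability at least $49/50$ both cores have norm at most $1000q^{-J}$ at every stage $t_1\le t<t_2$.

**Proof:** Define the *carrier* backward in time. At $t_2$ it is $y$. Going back through a pop or a push leaves it unchanged. Going back through a save makes it $y$, and through a restore makes it $x$. At $t_0$ it is $y$. Let $z_t$ be the core of the carrier.

Let $\mathcal G_t$ consist of $\mathcal F_t$ and all measurements, past and future. The words, the carrier and $t_2$ are known under $\mathcal G_t$, and $\mathbb E[r_{t+1}\mid\mathcal G_t]=\bar r_{t+1}$.

Replace $(r_t,\bar r_{t+1})$ by a nearest point of $\Pi(o_{t+1},d_t)$. At that point the carrier's core is unchanged by the operation, unless the carrier is popped, in which case Lemma 2 applies. Hence

$$z_t-\mathbb E[z_{t+1}\mid\mathcal G_t]=\zeta_t+\text{error},\qquad|\zeta_t|\le2\zeta_{t,2},\qquad|\text{error}|\le2\Lambda e_t.\tag{B.6}$$

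At $t_0$ and $t_2$ the word is empty, so there $|z_t|\le2+e_t$. Summing the second coordinates in (B.6) gives $\mathbb E\sum\zeta_{t,2}\le4+\mathcal D+2\Lambda\mathcal D\le7$. Therefore

$$\Xi=|z_{t_2}|+\sum_{t=t_0}^{t_2-1}|\zeta_t|+2\Lambda\sum_{t=t_0}^{t_2}e_t$$

has mean at most $19$. By (B.6), $|z_t|\le\mathbb E[\Xi\mid\mathcal G_t]$.

Now fix $t$ with $t_1\le t<t_2$. Both cores at $t$ are known under $\mathcal F_t$.

(i) The register $x$ is the carrier if $d_t=*$, which has probability at least $1/2$. Its core therefore has norm at most $2\mathbb E[\Xi\mid\mathcal F_t]$.

(ii) If $o_t$ is pop or push, then $y$ is the carrier whenever enough signs follow to produce a save. At most $J$ are needed, so its core has norm at most $q^{-J}\mathbb E[\Xi\mid\mathcal F_t]$.

(iii) Otherwise the two words are equal. The cores then differ by at most $2\Lambda\operatorname{dist}(r_t,Q(o_t))\le\mathbb E[\Xi\mid\mathcal F_t]$.

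In all cases the bound $q^{-J}\mathbb E[\Xi\mid\mathcal F_t]$ holds. By Doob's maximal inequality, the martingale $\mathbb E[\Xi\mid\mathcal F_t]$ exceeds $1000$ with probability at most $19/1000$. ∎

**Lemma 4:** If $k$ is large enough, then $\mathcal D>1/\Lambda$.

**Proof:** Suppose not. At $t_1$ the common word is $c'\beta^*c''$, where $c'$ has length $I$ and $c''$ has length $m$. The sign $\beta^*$ is uniform and independent of $c'$. We will show that the protagonist can recover $\beta^*$ from a window which carries too little information about it.

Call a stage $t\in[t_1,t_1+k]$ *regular* if:

(a) no run begun after $t_1$ has yet reached $\downarrow^{I+1}$; and

(b) each register lies in $T_{c^\uparrow}T_{\beta^*}Q$, where $c^\uparrow$ is the part of its current word above $\beta^*$.

Condition (a) holds throughout except with probability $k\lambda^{2(I+1)}\le1/50$. It implies that $t<t_2$, and that both words still end in $\beta^*c''$.

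The event of Lemma 3 then implies (b). Indeed $|T_{c''}(0)|\le3/2$, and by (4.2), for large $k$,

$$(2\lambda)^m\cdot1000q^{-J}\le1000q^{I-1}\le1/2.$$

So $T_{c''}$ maps each core into $Q$.

Thus all stages are regular with probability at least $48/50$. The probability of a wrong announcement at a regular stage is at most $\mathcal D\le1/50$.

*Recovering the sign.* The register $x_{t_1+k}$ is a function of the window, which consists of the pairs at stages $t_1,\dots,t_1+k-1$. Its upper word $c^\uparrow$ is a function of $c'$ and the window. If stage $t_1+k$ is regular, the first coordinate of $T_{c^\uparrow}^{-1}x_{t_1+k}$ has sign $\beta^*$. Hence some function of $c'$ and the window equals $\beta^*$ with probability at least $48/50$.

*A reference law.* Keep the law of $\mathcal F_{t_1}$ and of the measurements. From $t_1$ on, let the announcements be correct. Let $\xi_t$ have the mean obtained by setting each register to $T_{c^\uparrow}(0)$, or mean $0$ once (a) has failed. Under this law $\beta^*$ is independent of $c'$ and the window. Any guess therefore succeeds with probability at most $1/2$.

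*A hybrid law.* Let the announcements again be correct. Draw $\xi_t$ as the given strategy does until the first irregular stage, and as the reference law does from then on. This law can be coupled with the true law so that they agree except with probability $3/50$.

It remains to compare the hybrid and reference laws. Let $i_t$ be the number of leading $\downarrow$'s in $\omega_t$ when $o_t$ is pop or push, and $0$ otherwise. Then $\Pr(i_t=i)\le2\lambda^{2i}$. At a regular stage both upper words have length at least $I-i_t$, so the two means of $\xi_t$ differ by at most $2(2\lambda)^{I-i_t}$.

Both means lie in $Q\times Q$, where all vertex probabilities are bounded below. The relative entropy of one choice is thus at most an absolute constant $C_1$ times the squared difference. By the chain rule, the relative entropy of the hybrid law from the reference law is at most

$$C_1k\sum_{i=0}^I2\lambda^{2i}\cdot4(2\lambda)^{2(I-i)}\le11C_1k(2\lambda)^{2I}\le11C_1c_0.$$

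Fix $c_0$ so that this is at most $1/50$. By Pinsker's inequality, a guess succeeds under the true law with probability at most $1/2+1/10+3/50<48/50$. This is a contradiction. ∎

To complete the proof, note that an episode begins at any given $t_0\ge J+2$ with probability at least $q(\lambda^2q)^J$. Distinct episodes share at most an endpoint. The expected number of stages by which the last episode overruns $N$ is bounded independently of $N$. By Lemma 4, the average defect is therefore at least

$$\frac q2\Big(\frac{\lambda^3q}{6}\Big)^J-O_k(1/N).$$

By (4.2), $\lambda^3q/6\ge(2\lambda)^{3+\gamma}$. Further, $J\le(1+\gamma)I+2$ and $(2\lambda)^I\ge2\lambda\sqrt{c_0/k}$. Lemma 1 now gives, for all large $k$,

$$\ell(k)\ge c\,k^{-\frac{(3+\gamma)(1+\gamma)}{2(1-\gamma)}}.$$

The exponent tends to $3/2$ as $\gamma\to0$. Since $\ell(k)$ is nonincreasing, the bound holds for all $k$ after $c$ is reduced. ∎
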